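# The Exact Surplus: Optimal Play Against Noisy No-Regret Learners in Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Vlatakis-Gkaragkounis recently proved lower bounds on the surplus an optimizer can extract from Follow-the-Regularized-Leader (FTRL) with noisy scores and learning rate $\eta_t\propto t^{-\rho}$. Under cumulative noise, their general bounds require either a profitable limiting mean response or a coupling condition on the noise. For $\rho<1/2$ they give only $\Omega(T^\rho)$.

We study the optimal surplus $V_T$ in the same model. Under cumulative finite-variance noise, we prove that $V_T/T^{\max\{\rho,1/2\}}$ converges for every finite zero-sum game and every $\rho\in(0,1)$. The limit is given by a deterministic variational formula that depends on the noise only through its covariance. For $\rho\le1/2$ we determine exactly which games have a positive limit. These include every game without a pure max–min strategy, with no profitability or coupling hypothesis.

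For $2\times2$ games the limit has a closed form. For fresh noise we obtain the same formula when $\rho\ge1/2$, except for Euclidean regularization at $\rho=1/2$, and tight orders for the movement mechanism in the remaining cases.

## 1 Introduction

A tennis player serves wide or down the middle, and the receiver guesses. The receiver keeps a running tally of which guess would have worked, makes small errors in each entry, and feeds the tally to FTRL. The server knows the rule but cannot see the errors. How much can she earn above the minimax value in $T$ serves?

Su and Vlatakis-Gkaragkounis [SV26b] call this excess the *strategic surplus* and give two ways to make it grow. *Selection* earns $\Omega(1/\eta_T)$ if the learner's limiting mean response is profitable, that is, not min–max. *Movement* earns $\Omega(\sum_{t<T}\eta_t)$ under a geometric condition on the game, together with responsiveness and stability conditions on the learner.

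**What remained open.** For cumulative noise, stability is verified through a coupling that finite variance does not supply. Responsiveness can fail when $\rho<1/2$, and there the optimal order was determined only for matching pennies. The optimal constant was not determined even in that game. We ask:

- **(Q1)** *Which games allow surplus of order $\sqrt T$?*
- **(Q2)** *What is the optimal surplus to first order, and what kind of play attains it?*

**Our model.** We use the setting of [SV26b, Section 5]: entropic, Euclidean or Tsallis regularization, power-law learning rates, and fresh or cumulative finite-variance noise. Put $\gamma=\rho$ for fresh noise and $\gamma=\max\{\rho,1/2\}$ for cumulative noise.

**Our results at a glance.**

⋆ *Learner's side*

- **A uniform expansion.** On the score scale $t^\gamma$, the learner's mean response approaches the gradient of a single convex function. Under cumulative noise with $\rho\le1/2$, its derivative also converges uniformly, even for lattice noise. This expands the surplus of all trajectories at once (Theorem 3.3).

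⋆ *Optimizer's side*

- **Movement without side conditions.** One initial coin toss removes both stability errors of [SV26b]. The geometric condition alone then gives $\Omega(T^{1-\gamma})$, which is tight for $\gamma\le1/2$ (Theorem 4.1).
- **The remaining games.** If the geometric condition fails, selection is optimal to first order, with an explicit constant (Theorem 4.2). This completes the answer to (Q1).
- **The exact constant.** For $\gamma\ge1/2$, apart from one case with fresh noise, we identify $\lim V_T/T^\gamma$ for every game, however degenerate (Theorem 4.4). This is our main result.

### 1.1 Related Work

▶ ***Surplus against regularized learners.*** The geometric condition and the alternating pair come from Assos, Dagan and Daskalakis [ADD24]. They were extended to FTRL in [SV26a], which also splits the reward into a potential drop and Bregman terms. The observation that balanced pure play retains surplus is from [SV26c]. These papers analyze exact scores and constant rates. Guo and Mu [GM23] study optimal play against constant-rate Hedge in $2\times2$ games and list decaying rates as an open problem.

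▶ ***Adversaries for expert algorithms.*** Even-Dar, Kearns, Mansour and Wortman [EKMW08] show that $O(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average. Gravin, Peres and Sivan [GPS16] obtain sharp regret constants for multiplicative weights by looping and then moving in a straight line, and they randomize the adversary to handle irregular rates. Our simplest plans have this shape. Their adversaries choose arbitrary bounded payoff vectors, while ours is confined to a given game.

▶ ***Potentials and control.*** Viewing a perturbation as a regularizer is standard [HS02, ALST14]. Polygonal paths through best-response regions appear in the control problem of Deng, Schneider and Sivan [DSS19] for the order-$T$ reward. We need the next order, which is earned on the boundaries between those regions.

**Organization.** Section 2 fixes the model and Section 3 expands the surplus. Section 4 answers (Q1) and (Q2), and Section 5 evaluates the constant. Proofs are in the appendices.

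## 2 Preliminaries

The optimizer's payoff matrix is $A\in\mathbb R^{n\times m}$, with rows $a_i$. Subtracting a constant, we assume that the game has value $0$. Write $\operatorname{br}(x)=\arg\min_j(A^\top x)_j$, and let $\Delta_J$ be the face of the simplex supported on $J$.

Let $X^\star$ and $Y^\star$ be the sets of max–min and min–max strategies, and let $I$ be the union of the supports of the members of $X^\star$. By complementary slackness, every $y\in Y^\star$ is supported on $\operatorname{br}(x^\star)$ for every $x^\star\in X^\star$, and $\langle a_i,y\rangle=0$ for $i\in I$. By strict complementarity [GT56], some $y^\circ\in Y^\star$ has $\langle a_i,y^\circ\rangle<0$ for all $i\notin I$.

**Definition 2.1.** The game is *active* if there are $x^\star\in X^\star$ and $i\in\operatorname{supp}x^\star$ such that $a_i$ is not constant on $\operatorname{br}(x^\star)$. Otherwise it is *inert*.

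Being active is Assumption 4.6 of [SV26b].

**The learner.** At round $t$ the optimizer plays $x_t\in\Delta_n$. With $v_t=A^\top x_t$ and $S_t=-\sum_{k<t}v_k$, the learner plays
$$y_t=Q_h(\eta_t(S_t+Z_t)),\qquad Q_h(u)=\arg\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)\}.$$
Here $\eta_t=\eta_0(t+1)^{-\rho}$ with $0<\rho<1$. The regularizer is $h(y)=\sum_j\theta(y_j)$, where $\theta(p)$ is $p\log p$, $p^2/2$, or $(p^q-p)/(q-1)$ with $0<q<1$.

**The optimizer.** Play is oblivious, meaning independent of the noise. We study
$$V_T=\sup_{x_{<T}}\operatorname{Surplus}(x_{<T}),\qquad \operatorname{Surplus}(x_{<T})=\mathbb E\sum_{t<T}x_t^\top Ay_t.$$
Randomized trajectories are averages of deterministic ones, so they do not increase $V_T$. Max–min play shows that $V_T\ge0$.

**Noise models.** Let $z\in\mathbb R^m$ have mean zero and finite covariance $\Sigma$. *Fresh* noise has $Z_t\overset d=z$, with arbitrary dependence over time, and includes the noiseless case. *Cumulative* noise is a sum of $t$ independent copies of $z$. As in [SV26b], we then assume $\Sigma\succ0$ and write $G\sim\mathcal N(0,\Sigma)$.

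| Regime | Model | $\gamma$ | $\zeta$ | $\beta$ |
|---|---|---|---|---|
| I | fresh, or cumulative with $\rho>1/2$ | $\rho$ | $0$ | $1/\eta_0$ |
| II | cumulative, $\rho=1/2$ | $1/2$ | $G$ | $1/\eta_0$ |
| III | cumulative, $\rho<1/2$ | $1/2$ | $G$ | $0$ |

Put $w_t=(t+1)^\gamma$. In each regime $1/(\eta_tw_t)\to\beta$, and $Z_t/w_t\to\zeta$ in distribution with bounded second moments.

The *smooth case* means every case except Euclidean regularization in Regime I. Constants $c,C>0$ may depend on the game, the learner and the noise law, but not on $T$ or the trajectory.

## 3 Learner Dynamics under Arbitrary Play

An upper bound on $V_T$ must control the learner at every score, including scores far from the max–min baseline. Define
$$F_t(S)=\mathbb E\max_{y\in\Delta_m}\{\langle S+Z_t,y\rangle-h(y)/\eta_t\},\qquad f(u)=\mathbb E\max_{y\in\Delta_m}\{\langle u+\zeta,y\rangle-\beta h(y)\}.$$
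Along a deterministic trajectory, $\mathbb Ey_t=\nabla F_t(S_t)$. Let $f_t(u)=F_t(w_tu)/w_t$.

**Proposition 3.1 (Convergence of curvature).** *The functions $f_t$ converge uniformly to $f$, and their gradients are Lipschitz uniformly in $t$. In the smooth case, $H=\nabla^2f$ exists and is bounded and Lipschitz, and the Lipschitz constant of $\nabla f_t-\nabla f$ tends to zero.*

Actions that trail by much more than $w_t$ drop out of the response. To describe this, let $u|_J$ equal $u$ on $J$ and $-\infty$ elsewhere, and define $f(u|_J)$ by maximizing over $\Delta_J$.

Call a function on $\mathbb R^m$ *tame* if it is invariant under adding multiples of $\mathbf 1$ and extends continuously to the compact set
$$\mathcal U=\{u\in[-\infty,0]^m:\max_ju_j=0\}.$$
By compactness, a tame function is bounded. It changes by a uniformly small amount under a small translation, a dilation by a factor near $1$, or the replacement of far-trailing coordinates by $-\infty$.

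Let $f^*$ be the convex conjugate of $f$, and put
$$g(u)=f(u)-\langle u,\nabla f(u)\rangle,\qquad \phi_J=f(0|_J),\qquad \mathsf m=\min_{y\in Y^\star}f^*(y).$$
In Regime I, $f^*=h/\eta_0$.

**Proposition 3.2 (Reduction to faces).**

1. *The functions $Q_h$, $\nabla f$ and $g$ are tame. So is $H$ in the smooth case.*
2. *We have $g(u|_J)\le g(0|_J)=\phi_J=-\min_{\Delta_J}f^*$. The unique minimizer is $\mu_J=\nabla f(0|_J)$.*
3. *We have $\inf_{\xi\in\mathbb R^n_+}f(-A^\top\xi)=-\mathsf m$.*

For $J=\operatorname{br}(x^\star)$, the vector $\mu_J$ is the limiting mean response of [SV26b, Theorem 3.4]. It is *profitable* when $\mu_J\notin Y^\star$.

**Theorem 3.3 (Surplus expansion).** *Let $u_t=S_t/w_t$ and $D_t=F_t(S_{t+1})-F_t(S_t)+\langle v_t,\nabla F_t(S_t)\rangle$. Uniformly over deterministic trajectories,*
$$\operatorname{Surplus}(x_{<T})=\sum_{t<T}D_t+\sum_{t<T}(w_{t+1}-w_t)\,g(u_t)-w_Tf(u_T)+o(w_T).\tag{1}$$
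*Moreover $0\le D_t\le C/w_t$. In the smooth case, $2w_tD_t=H(u_t)[v_t,v_t]+o(1)$ uniformly.*

The first sum is the gain from movement, and the next two terms are the gain from selection. Since $-f(u_T)\le\mathsf m$ by Proposition 3.2, we obtain
$$V_T=O(T^{\gamma}+T^{1-\gamma}).\tag{2}$$

## 4 Exploiting the Learner Optimally

### 4.1 Movement Exploitation: A Random Phase

In an active game, take $x^\star$ and $i$ from Definition 2.1. The alternating pair of [SV26a] is
$$x^\pm=x^\star\pm x_i^\star(e_i-x^\star)\in\Delta_n.$$
Write $A^\top x^\pm=v\pm b$, where $v=A^\top x^\star\ge0$.

Toss a fair coin. On heads play $x^+,x^-,x^+,\dots$, and on tails play $x^\star,x^+,x^-,\dots$. Averaging the two phases compares two scores *at the same round*. Changes in the learning rate or the noise law between rounds therefore cause no error.

**Theorem 4.1.** *In every active game, this trajectory has expected surplus at least $cT^{1-\gamma}-C$ for all $T$. In particular, $V_T=\Theta(T^{1-\gamma})$ when $\gamma\le1/2$.*

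The trajectory depends only on $A$. It uses no knowledge of the horizon, regularizer, learning rate or noise law.

### 4.2 Selection Exploitation: Inert Games

**Theorem 4.2.** *In an inert game, every row in $I$ is a pure max–min strategy, and in every regime*
$$\lim_{T\to\infty}V_T/T^\gamma=\mathsf m+\max_{i\in I}\phi_{\operatorname{br}(e_i)}.$$
*The limit is positive if and only if some max–min strategy has a profitable limiting mean response.*

Thus, when $\gamma=1/2$, we have $V_T=\Theta(\sqrt T)$ if the game is active or some limiting mean is profitable. In all other games $V_T=o(\sqrt T)$.

### 4.3 Optimal Exploitation: Routes, Cycles and Offsets

For the rest of this section, assume
$$\gamma>1/2,\qquad\text{or}\qquad\gamma=1/2\text{ in the smooth case.}\tag{A}$$
This covers cumulative noise with every $\rho$ and all three regularizers. Define the tame reward vector $\ell(u)\in\mathbb R^n$ by
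$$\ell_i(u)=\begin{cases}g(u)+H(u)[a_i,a_i],&\gamma=1/2,\\ g(u),&\gamma>1/2.\end{cases}$$

Optimal play has two time scales. Over order $T$ rounds, the optimizer chooses which learner actions stay tied. Over order $T^\gamma$ rounds, it moves their relative scores.

A *count path* of length $L>0$ is a piecewise linear map $N:[0,L]\to\mathbb R^n_+$ with $N(0)=0$ and $\dot N\in\Delta_n$. It records how much each row has been played.

**Definition 4.3.** A *plan* $\mathcal P$ consists of:

- a *route*, which is a count path $X$ of length $1$ with $X(1)\in X^\star$ and constant velocity $p_r$ on each leg $[s_{r-1},s_r]$, where $0=s_0<\dots<s_k=1$;
- for each leg, a *cycle*, which is a count path $\Gamma_r$ of some length $L_r$ with $\Gamma_r(L_r)=L_rp_r$;
- *offsets* $0\le\xi_1\le\dots\le\xi_{k+1}$ in $\mathbb R^n$.

With $U_r(s,\tau)=\bigl(-s^{-\gamma}A^\top(\xi_r+\Gamma_r(\tau))\bigr)\big|_{\operatorname{br}(X(s))}$, its value is
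$$\operatorname{val}(\mathcal P)=\sum_{r=1}^k\int_{s_{r-1}}^{s_r}\frac1{L_r}\int_0^{L_r}\bigl\langle\dot\Gamma_r(\tau),\ell(U_r(s,\tau))\bigr\rangle\,d\tau\;d(s^\gamma)\;-\;f(-A^\top\xi_{k+1}).$$

**Theorem 4.4 (Exact surplus).** *Under (A), for every finite zero-sum game,*
$$\lim_{T\to\infty}\frac{V_T}{T^\gamma}=\mathsf V:=\sup_{\mathcal P}\operatorname{val}(\mathcal P)<\infty.$$

*Proof idea.* A plan is implemented by repeating each cycle and playing each offset increment once. For the converse, we must turn a good trajectory at one horizon into a plan.

The difficulty is that repetition magnifies approximate ties, so they must first be made exact. In a degenerate game the optimizer may be unable to steer a score difference in both directions, and it can never take back a play. The corrected counts must therefore stay nondecreasing. The next lemma achieves this with an error that does not grow with the length of the trajectory.

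A *chain* is a finite, coordinatewise nondecreasing sequence in $\mathbb R^n$. Distances are measured in $\|\cdot\|_\infty$.

**Lemma 4.5 (Monotone snapping).** *For every finite family $\mathcal F$ of polyhedral cones in $\mathbb R^n$ and every $\varepsilon>0$, there is $C_\star\ge1$ with the following property. Given $R>0$ and a chain $(N_b)$ with nonnegative weights, one can discard at most an $\varepsilon$ fraction of the weight and find a chain $(\bar N_b)$ on the remaining indices such that*

1. *$\|\bar N_b-N_b\|_\infty\le C_\star R$;*
2. *$\bar N_b\in F$ whenever $F\in\mathcal F$ and $\operatorname{dist}(N_b,F)\le R$.*

## 5 Noise Models and Exact Rates

The table compares guarantees for active games. The mark † is the coupling hypothesis that [SV26b] requires for cumulative noise. Theorem 4.2 covers inert games in every row.

| Model | Lower bound in [SV26b] | $V_T$ in this paper |
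|---|---|---|
| Cumulative, $\rho<1/2$ | $\Omega(T^\rho)$ if profitable | $(\mathsf V+o(1))\sqrt T$, with $\mathsf V>0$ |
| Cumulative, $\rho=1/2$ | $\Omega(\sqrt T)$ if profitable or † | $(\mathsf V+o(1))\sqrt T$, with $\mathsf V>0$ |
| Either model, $\rho>1/2$ | $\Omega(T^\rho)$ if profitable; $\Omega(T^{1-\rho})$ under † | $(\mathsf V+o(1))T^\rho$, and always $\Omega(T^{1-\rho})$ |
| Fresh, $\rho=1/2$ | $\Omega(\sqrt T)$ | $\Theta(\sqrt T)$, with constant $\mathsf V$ in the smooth case |
| Fresh, $\rho<1/2$ | $\Omega(T^{1-\rho})$ | $\Theta(T^{1-\rho})$ |

**Universality.** The constant $\mathsf V$ depends on the learner only through $f$ and $\gamma$. In Regime I it equals its noiseless value. In Regime III it depends only on $A$ and $\Sigma$, and not on $h$, $\eta_0$ or $\rho$.

**Corollary 5.1 (Fast decay).** *If $\rho>1/2$, then*
$$\lim_{T\to\infty}\eta_TV_T=\min_{Y^\star}h\;-\inf_{\text{routes }X}\int_0^1\min_{\Delta_{\operatorname{br}(X(s))}}h\;\,d(s^\rho).$$

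**Corollary 5.2 (Two actions each).** *Assume (A). Consider a $2\times2$ game without a pure saddle point, with min–max strategy $y^\star$, and put $d_i=A_{i1}-A_{i2}$. Then*
$$\mathsf V=f(0)+f^*(y^\star)+|d_1d_2|\,H_{11}(0),$$
*where the last term is omitted if $\gamma>1/2$. In Regime III, let $\sigma^2=\operatorname{Var}(z_1-z_2)$ and let $z_\star$ be the standard normal quantile of $y_1^\star$. Then*
$$V_T\sim\sqrt{\frac T{2\pi}}\left(\frac{|d_1d_2|}{\sigma}+\sigma\bigl(1-e^{-z_\star^2/2}\bigr)\right).$$

More noise reduces the movement gain and, unless $y^\star$ is uniform, increases the selection gain. In matching pennies the optimal constant is $4/(\sigma\sqrt{2\pi})$, four times that of the trajectory in [SV26b, Appendix F.5].

Two examples show that routes and cycles both contribute to the formula.

**Detours help.** Take entropy, $\rho>1/2$ and
$$A=\begin{pmatrix}1&-1&-2&-2\\-1&1&3&3\end{pmatrix}.$$
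The unique max–min strategy is uniform. Its limiting mean $(\frac12,\frac12,0,0)$ is the unique min–max strategy, so the selection theorem of [SV26b] does not apply.

Follow velocity $(\frac23,\frac13)$ until $s=\frac34$, which ties three columns, and then play row 2. Corollary 5.1 gives
$$\lim\eta_TV_T\ge(3/4)^\rho\log3-\log2>0.$$

**Circulation helps.** Take rock–paper–scissors with rows $(0,-1,1)$, $(1,0,-1)$, $(-1,1,0)$, entropy, no noise and $\rho=1/2$. Trajectories with $u_t\to0$ earn a constant of at most $\mathsf m+\ell_i(0)=2\eta_0/3$.

Playing rows $1,3,2$ in turn moves $\eta_0u$ around the triangle with vertices $\vartheta e_3,\vartheta e_2,\vartheta e_1$, modulo $\mathbf 1$. Integrating the derivative of the softmax along an edge, the mean of $H[a_i,a_i]$ is
$$\eta_0\,\frac{2(e^\vartheta-1)}{\vartheta(e^\vartheta+2)}=\eta_0\Bigl(\frac23+\frac\vartheta9+O(\vartheta^2)\Bigr).$$
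Meanwhile $g$ falls by only $O(\vartheta^2)$. A small triangular cycle on the leg $[\frac12,1]$ therefore gives $\mathsf V>2\eta_0/3$.

## 6 Conclusion

Under cumulative finite-variance noise, the normalized optimal surplus has a limit in every zero-sum game. At the $\sqrt T$ scale, the limit is positive exactly when the game is active or selection is profitable.

Some questions remain. For active games with fresh noise, we determine only the order when $\rho<1/2$, or when $\rho=1/2$ and the regularizer is Euclidean. When the limit is zero, we do not identify the smaller order. The trajectories that approach $\mathsf V$ use the horizon, and we give no efficient algorithm for evaluating $\mathsf V$ in general.

## References

- [ADD24] A. Assos, Y. Dagan, C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889.
- [ALST14] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
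- [DSS19] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS 2019.
- [EKMW08] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72, 2008.
- [GM23] X. Guo, Y. Mu. The optimal strategy against Hedge algorithm in repeated games. arXiv:2312.09472.
- [GPS16] N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834.
- [GT56] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- [Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
- [HS02] J. Hofbauer, W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica* 70, 2002.
- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- [Rog61] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.
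- [Sto65] C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.
- [SV26a] Y. Su, E.-V. Vlatakis-Gkaragkounis. No coin left behind: Maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129.
- [SV26b] Y. Su, E.-V. Vlatakis-Gkaragkounis. Noise shapes the surplus: Strategic play against no-regret learners. arXiv:2610.36621.
- [SV26c] Y. Su, E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed. arXiv:2610.36261.

## A Proofs for Learner Dynamics

### A.1 Estimates for the choice map

For $y=Q_h(u)$, let $c_j=1/\theta''(y_j)$ if $y_j>0$, and $c_j=0$ otherwise. Define the symmetric matrix $M(u)$ by
$$M(u)[b,b]=\sum_{j<k}\frac{c_jc_k}{\sum_lc_l}(b_j-b_k)^2.\tag{3}$$
By [SV26b, Appendix E.2], $Q_h$ is Lipschitz, and its derivative along any line is given by $M$ at almost every point of that line.

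For the three regularizers, $c_j$ equals $y_j$, $\mathbf 1\{y_j>0\}$ and $y_j^{2-q}/q$ respectively. In each case $\sum_lc_l$ is bounded above and away from zero. If coordinate $j$ trails another by $d\ge0$, the optimality conditions give, respectively,
$$y_j\le e^{-d},\qquad y_j\le(1-d)_+,\qquad y_j\le\bigl(1+\tfrac{1-q}{q}d\bigr)^{-1/(1-q)}.\tag{4}$$
Consequently,
$$\|M(u)\|\le C\sum_{j<k}(1+|u_j-u_k|)^{-2}.\tag{5}$$

Call $u\mapsto\pi(\langle\omega,u\rangle-c)$ a *ridge* if $\omega\neq0$ and $\pi:\mathbb R\to[0,1]$ is even and nonincreasing on $[0,\infty)$. Its *mass* is $\int\pi$. We claim that, for $\varepsilon\le1$,
$$\sup_{\|e\|\le\varepsilon}\|M(u+e)-M(u)\|\le C\cdot\bigl(\text{a sum of at most $C$ ridges of mass }O(\sqrt\varepsilon)\bigr),\tag{6}$$
with directions $\omega$ from a fixed finite set.

For entropy and Tsallis, $M$ is Lipschitz in $y$ and hence in $u$. Together with (5), this gives (6) with $\pi(r)=\min\{\varepsilon,(1+|r|)^{-2}\}$. For the Euclidean regularizer, $M$ depends only on the support of $y$, which is locally constant off finitely many hyperplanes. The indicators of their $\varepsilon$-neighborhoods give (6).

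### A.2 Proof of Proposition 3.1

We have
$$f_t(u)=\mathbb E\max_y\{\langle u+Z_t/w_t,y\rangle-h(y)/(\eta_tw_t)\}.$$
The maximum is Lipschitz in the noise, $h$ is bounded, and $Z_t/w_t\to\zeta$ in Wasserstein-1 distance. Hence $f_t\to f$ uniformly. Almost everywhere, $\nabla^2f_t$ equals
$$H_t(u)=w_t\eta_t\,\mathbb EM(\eta_t(w_tu+Z_t)).$$

In Regime I, $w_t\eta_t=\eta_0$, so $H_t$ is uniformly bounded. In the smooth case, $M$ is bounded and Lipschitz and $\eta_tZ_t\to0$ in probability. Thus $H_t(u)\to\eta_0M(\eta_0u)$ uniformly, as required.

Now consider Regimes II and III. Split $Z_t=Z'+Z''$ into independent sums of $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ increments.

**One half of the noise bounds the curvature.** For fixed $\omega\ne0$, the variable $\langle\omega,z\rangle$ is nondegenerate. The Kolmogorov–Rogozin inequality [Rog61] then says that $\langle\omega,Z''\rangle$ lies in any unit interval with probability at most $C/\sqrt{t+1}$. Summing over unit intervals, every ridge $\psi$ with direction $\omega$ satisfies
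$$w_t\eta_t\,\mathbb E\psi(\eta_t(S+Z''))\le C(\eta_t+\operatorname{mass}\psi).$$
Put $B_t(S)=w_t\eta_t\mathbb EM(\eta_t(S+Z''))$. By (5) and (6),
$$\|B_t\|\le C,\qquad\|B_t(S+e)-B_t(S)\|\le C\bigl(\eta_t+\sqrt{\eta_t\|e\|}\bigr)\quad\text{if }\eta_t\|e\|\le1.\tag{7}$$
In particular, $H_t(u)=\mathbb EB_t(w_tu+Z')$ is uniformly bounded.

**The other half smooths it.** We use band-limited smoothing, as in [Sto65]. Let $\Upsilon$ be an independent random vector whose characteristic function has compact support, and let $l_t=\eta_t^{-1/2}$. Since $\eta_tl_t\to0$, (7) gives
$$H_t(u)=\mathbb EB_t(w_tu+Z'+l_t\Upsilon)+o(1)$$
uniformly in $u$.

Because $l_t=o(w_t)$, the characteristic function of $(Z'+l_t\Upsilon)/w_t$ converges pointwise to that of $G/\sqrt2$. It vanishes at frequencies $\|\omega\|>Cw_t/l_t$. At the other frequencies $\omega/w_t$ is uniformly small, so $\Sigma\succ0$ bounds its modulus by $e^{-c\|\omega\|^2}$ for large $t$. Fourier inversion and Scheffé's lemma give convergence in total variation. Therefore, uniformly in $u$,
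$$H_t(u)=\widetilde H_t(u)+o(1),\qquad\widetilde H_t(u):=\mathbb EB_t\bigl(w_t(u+G/\sqrt2)\bigr).$$
The $\widetilde H_t$ are Gaussian convolutions of uniformly bounded functions, so they are uniformly bounded and uniformly Lipschitz.

**Identifying the limit.** For a unit vector $b$ and $\varepsilon>0$,
$$\frac{f_t(u+\varepsilon b)-2f_t(u)+f_t(u-\varepsilon b)}{\varepsilon^2}=\widetilde H_t(u)[b,b]+O(\varepsilon)+o(1).$$
This holds for almost every $u$, and then for all $u$ by continuity. The left side converges uniformly for each fixed $\varepsilon$, so $(\widetilde H_t)$ is uniformly Cauchy. Its limit is bounded and Lipschitz and is the distributional Hessian $H$ of $f$. Hence $\|H_t-H\|_\infty\to0$. ∎

### A.3 Proof of Proposition 3.2

Let $u^k\in\mathbb R^m\cap\mathcal U$ converge to $u|_J$. Continuity of $h$ and dominated convergence give $f(u^k+e)\to f((u+e)|_J)$ for every $e$. The limit is differentiable in $e$, since its maximizer is almost surely unique. Gradients of convex functions then converge [Roc70, Theorem 25.7], so $\nabla f$ is tame. The same argument applies to $Q_h$.

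In the smooth case, the functions $e\mapsto H(u^k+e)$ are uniformly bounded and Lipschitz. By Arzelà–Ascoli they converge to the Hessian of $e\mapsto f((u+e)|_J)$. So $H$ is tame.

Since $|f(u)-\max_ju_j|\le C$, the domain of $f^*$ is $\Delta_m$. A closed convex function that is finite on a simplex is continuous there [Roc70, Theorem 10.2]. Thus $g=-f^*\circ\nabla f$ is tame, which proves part 1.

Passing to the limit in $f=f^{**}$ gives
$$f(u|_J)=\max_{y\in\Delta_J}\{\langle u,y\rangle-f^*(y)\}.$$
By differentiability, the unique maximizer is $\nabla f(u|_J)$. Part 2 follows.

Finally, the minimax theorem gives
$$\inf_{\xi\ge0}\max_{y\in\Delta_m}\{-\xi^\top Ay-f^*(y)\}=\max_{y\in\Delta_m,\;Ay\le0}(-f^*(y))=-\mathsf m.\qquad∎$$

### A.4 Proof of Theorem 3.3

Write $u=S/w_t$ and $\mathcal D_t(S,e)=F_t(S+e)-F_t(S)-\langle e,\nabla F_t(S)\rangle$. Proposition 3.1 gives $0\le\mathcal D_t(S,e)\le C\|e\|^2/w_t$. In the smooth case it also gives
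$$\bigl|2w_t\mathcal D_t(S,e)-H(u)[e,e]\bigr|\le\|e\|^2\bigl(o(1)+C\min\{1,\|e\|/w_t\}\bigr).\tag{8}$$
Taking $e=-v_t$ proves the assertions about $D_t$.

Telescoping yields
$$\operatorname{Surplus}(x_{<T})=\sum_{t<T}D_t+\sum_{t<T}(F_{t+1}-F_t)(S_{t+1})+F_0(0)-F_T(S_T).$$
Since $f_T\to f$ uniformly and $g$ is tame, it remains to show that, uniformly in $S$,
$$F_{t+1}(S)-F_t(S)=(w_{t+1}-w_t)(g(u)+o(1)).\tag{9}$$
Let $Y$ be the random maximizer in the definition of $f(u)$. Then
$$g(u)=\mathbb E\langle\zeta,Y\rangle-\beta\,\mathbb Eh(Y).$$
We change the noise first and the learning rate second.

**Changing the noise.** For fresh noise this has no effect. For cumulative noise it adds $\mathbb E\mathcal D_t(S,z)$, because $\mathbb Ez=0$. If $\gamma>1/2$, this is $O(1/w_t)=o(w_{t+1}-w_t)$. In both of these cases $\zeta=0$.

In Regimes II and III, $w_{t+1}-w_t\sim1/(2w_t)$. By (8) and dominated convergence, the change is $(w_{t+1}-w_t)(\operatorname{tr}(\Sigma H(u))+o(1))$. Differentiating the Gaussian density in $\nabla f(u)=\mathbb EY$ gives $H(u)=\mathbb E[Y(\Sigma^{-1}G)^\top]$. Hence $\operatorname{tr}(\Sigma H(u))=\mathbb E\langle G,Y\rangle$.

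**Changing the learning rate.** By the envelope theorem, this adds
$$-\int_{1/\eta_t}^{1/\eta_{t+1}}\mathbb E\,h\bigl(Q_h((S+Z_{t+1})/r)\bigr)\,dr.$$
In Regime III this is $o(w_{t+1}-w_t)$, and $\beta=0$.

In the other regimes, the interval has length $\beta(w_{t+1}-w_t)$. As $h\circ Q_h$ is tame, we may replace $r$ by $w_t/\eta_0$. Weak convergence is uniform over bounded equicontinuous families, so the integrand is $\mathbb Eh(Y)+o(1)$ uniformly in $u$. Adding the two changes proves (9). ∎

## B Proofs for Movement and Selection Exploitation

### B.1 Proof of Theorem 4.1

At each round $t\ge1$, one phase has score $-tv$ and plays $x^+$. The other has score $-tv-b$ and plays $x^-$. Since $v\ge0$, the expected payoff is at least $\frac12\mathcal R_t$, where
$$\mathcal R_t=\langle b,\nabla F_t(-tv)-\nabla F_t(-tv-b)\rangle\ge0.$$
It suffices to prove that $\liminf w_t\mathcal R_t>0$. Put $K=\operatorname{br}(x^\star)$. Then $b$ is not constant on $K$, and $-tv/w_t\to0|_K$.

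In Regime I,
$$w_t\mathcal R_t=\eta_0\,\mathbb E\int_0^1M(\eta_t(-tv-rb+Z_t))[b,b]\,dr.$$
The responses along this segment converge in probability to the uniform distribution on $K$, uniformly in $r$. Keeping one term of (3) with $j,k\in K$ and $b_j\ne b_k$ gives the bound.

In Regimes II and III, Propositions 3.1 and 3.2 give $w_t\mathcal R_t\to H(0|_K)[b,b]$. The function $e\mapsto f(e|_K)$ is the Gaussian convolution of a convex function. Along lines in direction $b$, that function has the distinct limiting slopes $\min_Kb_j$ and $\max_Kb_j$. Its second derivative in direction $b$ is therefore a nonzero nonnegative measure. The Gaussian density is positive, so $H(0|_K)[b,b]>0$.

Summing over $t$ proves the lower bound, and (2) gives the upper bound. ∎

### B.2 Proof of Theorem 4.2

**Rows in $I$ are nonnegative.** Suppose $i\in I$ and $e_i\notin X^\star$. Start from a max–min strategy with support $I$ and move toward $e_i$. Let $x^\star$ be the last max–min point on this segment. Then $i\in\operatorname{supp}x^\star$, and some $j\in\operatorname{br}(x^\star)$ has $A_{ij}<0$.

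On the other hand, $\langle a_i,y^\circ\rangle=0$ and $y^\circ$ is supported on $\operatorname{br}(x^\star)$. So $a_i$ is not constant there, and the game is active, a contradiction.

**Movement is negligible.** Fix a trajectory with nonnegative surplus, and put $E_T=\sum_{t<T}\sum_{i\notin I}x_{t,i}$. Interpolate its scores linearly. Each score coordinate starts at $0$ and has total upward variation at most $CE_T$. Every interpolated score $S$ has $\max_jS_j\ge\langle S,y^\circ\rangle\ge0$.

Suppose $S_j=-rw_t$ with $r\ge1$. Noise closes half of this gap with probability at most $C/r^2$, by Chebyshev's inequality. Otherwise (4) applies with $d\ge\eta_0r/2$. Hence there is $\alpha>1$ such that, for $t\le T$,
$$0\le\partial_jF_t(S)\le C\bigl(1+(S_j)_-/w_T\bigr)^{-\alpha}.$$

Fix $\varepsilon>0$, and put $\chi(\sigma)=\min\{\varepsilon,C(1+\sigma_-/w_T)^{-\alpha}\}$ with $C$ large enough. In the identity
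$$D_t=\int_0^1\langle v_t,\nabla F_t(S_t)-\nabla F_t(S_t-rv_t)\rangle\,dr,$$
the gradient difference is $O(1/w_t)$. For $t\ge t_\varepsilon$, its $j$th coordinate is therefore at most $\chi(S_{t,j}-rv_{t,j})$ in absolute value.

A scalar path from $0$ with upward variation $U$ satisfies
$$\int\chi\,|d\sigma|=-\int\chi\,d\sigma+2\int\chi\,(d\sigma)_+\le\int_{-\infty}^0\chi+2\varepsilon U.$$
Applying this to each score coordinate gives
$$\sum_{t<T}D_t\le C_\varepsilon+C\varepsilon^{1-1/\alpha}w_T+C\varepsilon E_T.\tag{10}$$
We also have $w_Tf(u_T)\ge\langle S_T,y^\circ\rangle-Cw_T\ge cE_T-Cw_T$. Insert both bounds in (1) with one small fixed $\varepsilon$. Nonnegative surplus forces $E_T=O(w_T)$. Now (10), with $\varepsilon$ arbitrary, gives $\sum_{t<T}D_t=o(w_T)$.

**Upper bound.** For large $T$ and $t\ge T^{(1+\gamma)/2}$, some row $i\in I$ has received total mass at least $t/(2n)$. Every $j\notin\operatorname{br}(e_i)$ then has $S_{t,j}\le-ct$. Thus
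$$g(u_t)\le\max_{i\in I}\phi_{\operatorname{br}(e_i)}+o(1).$$
Earlier rounds contribute $o(w_T)$ to (1), and $-f(u_T)\le\mathsf m$.

**Lower bound.** Choose $\xi\ge0$ with $f(-A^\top\xi)\le-\mathsf m+\varepsilon$. Play a maximizing row $e_i$, and use the last $O(w_T)=o(T)$ rounds to play total counts $w_T\xi+O(1)$.

Before these last rounds, $g(u_t)\to\phi_{\operatorname{br}(e_i)}$. At the end, $u_T\le-A^\top\xi+o(1)$ coordinatewise. Since $f$ is nondecreasing and $D_t\ge0$, (1) gives the matching bound.

**Positivity.** For $x^\star\in X^\star$ and $J=\operatorname{br}(x^\star)$,
$$\mathsf m+\phi_J=\min_{Y^\star}f^*-\min_{\Delta_J}f^*\ge0,$$
with equality exactly when $\mu_J\in Y^\star$. Finally, $J\subseteq\operatorname{br}(e_i)$ for each $i\in\operatorname{supp}x^\star$, so the largest such quantity is attained at a pure row. ∎

## C Proofs for Optimal Exploitation

We use Hoffman's bound [Hof52]. For each matrix $B$ there is a constant $C$ such that, whenever $\{x':Bx'\le d\}$ is nonempty, every $x$ is within distance $C\|(Bx-d)_+\|_\infty$ of it. The constant does not depend on $d$.

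### C.1 Proof of Lemma 4.5

We cut the chain into pieces on which some coordinate is nearly constant, fix that coordinate, and recurse on the others. Choose an integer $\nu\ge2n(2n+1)/\varepsilon$, and put $L=\nu(2\nu+2)^n$.

**Step 1: layers.** Let $P$ be a nonempty set of coordinates and let $D>0$. Split a chain greedily into *$(P,D)$-layers*: a new layer starts at the first point that exceeds the start of the current layer by more than $D$ in every coordinate of $P$.

On each layer, some coordinate of $P$ oscillates by at most $D$. Two points with a whole layer between them differ by more than $D$ in every coordinate of $P$.

**Step 2: groups and leaves.** Fix $P\ne\emptyset$, $D_0>0$ and a nondecreasing function $\Psi$ with $\Psi(D)\ge D$. After discarding at most a $(2n+1)/\nu$ fraction of its weight, any chain splits into consecutive *groups*, each made of at most $L$ consecutive *leaves*, with the following properties.

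- **(a)** Different groups are separated by more than $D_0$ in every coordinate of $P$.
- **(b)** Each leaf has a label $(P',D)$ with $P'\subsetneq P$ and $D_0\le D\le\Psi^{\circ n}(D_0)$. Coordinates in $P\setminus P'$ oscillate by at most $D$ on the leaf.
- **(c)** In each coordinate of $P'$, the leaf is separated from every other leaf by more than $\Psi(D)$.

To construct this, number the $(P,D_0)$-layers and discard the lightest residue class modulo $\nu$. The remaining runs of layers are the groups, which gives (a). Each remaining layer becomes a *piece* labeled $(P\setminus\{i\},D_0)$, where $i$ is a coordinate that oscillates by at most $D_0$ on it.

Process a piece labeled $(P',D)$ as follows. If $P'=\emptyset$, it is a leaf. Otherwise split it into $(P',\Psi(D))$-layers.

- If there are more than $2\nu+1$ layers, discard the lightest of the first $\nu$ and the lightest of the $\nu$ that immediately precede the last layer. The part between the two discarded layers becomes a leaf labeled $(P',D)$. Each discarded layer is followed by another layer of the piece, so (c) holds.
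- Every layer that is neither discarded nor in such a leaf becomes a piece labeled $(P'\setminus\{i\},\Psi(D))$, where $i\in P'$ oscillates by at most $\Psi(D)$ on it.

A piece produces at most one leaf and $2\nu+1$ new pieces. There are at most $n$ generations, and each loses at most a $2/\nu$ fraction of the weight. This proves the stated properties.

**Step 3: enlarging the family of cones.** Let $\mathcal F_0=\mathcal F$. Obtain $\mathcal F_k$ by adding to $\mathcal F_{k-1}$ all cones
$$\bigl\{x:\ \exists\,x^1\le\dots\le x^l\text{ with }x^j\in F^j\text{ and }x^j=x\text{ outside }P\text{, for all }j\bigr\}.\tag{11}$$
Here $l\le L$, $P\subseteq[n]$, and each $F^j$ is an intersection of members of $\mathcal F_{k-1}$, the empty intersection being $\mathbb R^n$. Each $\mathcal F_k$ is a finite family of polyhedral cones that depends only on $\mathcal F$, $n$ and $\varepsilon$.

For now, assume a *gap*: for some $\Lambda>1$, each distance $\operatorname{dist}(N_b,F)$ with $F\in\mathcal F_n$ is either at most $1$ or greater than $\Lambda$. In the first case we call $F$ *near* $b$.

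**Step 4: the induction.** We prove the following for $k=0,\dots,n$.

> There is a nondecreasing function $C_k(e)\ge3e$, defined for $e\ge1$ and independent of the chain and of $\Lambda$, with this property. Let $Q$ be a subchain, $r\in Q$, $|P|\le k$ and $\Lambda\ge C_k(e)$. Suppose that $c\in\mathbb R^n$ lies in every member of $\mathcal F_k$ near $r$, and that $|c_i-N_{b,i}|\le e$ for all $b\in Q$ and $i\notin P$. Then, after discarding at most a $k(2n+1)/\nu$ fraction of the weight of $Q$, there is a chain $(\bar N_b)$ such that $\bar N_b=c$ outside $P$, $\|\bar N_b-N_b\|_\infty\le C_k(e)$, and $\bar N_b$ lies in every member of $\mathcal F_0$ near $b$.

If $P=\emptyset$, take $\bar N_b=c$. A cone near $b$ is within $2e+1\le\Lambda$ of $N_r$. By the gap it is near $r$, so it contains $c$. This also proves the case $k=0$, with $C_0(e)=3e$.

Let $P\neq\emptyset$. Consider any $r_1<\dots<r_l$ in $Q$ with $l\le L$, and let $F^j$ be the intersection of the members of $\mathcal F_{k-1}$ near $r_j$.

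The choice $x=N_r$, $x^j=N_{r_j}$ violates the constraints in (11) by $O(e)$. These constraints are homogeneous, hence feasible. Hoffman's bound places $N_r$ within $C_He$ of the cone (11). We will have $\Lambda\ge C_He$, so this cone is near $r$ and contains $c$.

Thus the system in (11) is feasible with $x=c$. A second application of Hoffman's bound gives
$$c^1\le\dots\le c^l,\qquad c^j\in F^j,\qquad c^j=c\text{ outside }P,\qquad\|c^j-N_{r_j}\|_\infty\le C_He.\tag{12}$$
Only finitely many constraint matrices occur, so one constant $C_H\ge1$ serves throughout.

Apply Step 2 with $D_0=2C_He$ and $\Psi(D)=2C_{k-1}(2D)$, and set $C_k(e)=\Psi^{\circ(n+1)}(D_0)$. In each group, choose one representative $r_j$ from each leaf and solve (12).

On a leaf labeled $(P',D)$, the vector $c^j$ is within $2D$ of every point in all coordinates outside $P'$. Apply the induction hypothesis to this leaf with $P'$, $r_j$, $c^j$ and error $2D$. The resulting points are within $\Psi(D)/2\le C_k(e)$ of the originals and lie in the required cones.

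It remains to check the order between two different leaves in a coordinate $i\in P$. On one leaf, the new values of this coordinate lie within $\Psi(D)/2$ of its old range if $i\in P'$. Otherwise they all equal $c_i^j$, which is within $D_0/2$ of that range. There are three cases.

- If $i\in P'$ for at least one of the leaves, the separation in (c) exceeds the sum of the two allowances.
- If $i\notin P'$ for both, and the leaves are in different groups, the separation in (a) suffices.
- If $i\notin P'$ for both, and they are in the same group, (12) gives the order.

This completes the induction.

**Step 5: creating the gap.** Put $\Lambda=C_n(1)$. For each $b$, at most $|\mathcal F_n|$ of the intervals $(R\Lambda^j,R\Lambda^{j+1}]$, $j\ge0$, contain a distance from $N_b$ to a member of $\mathcal F_n$. For some $j\le2|\mathcal F_n|/\varepsilon$, the indices with such a distance therefore carry at most an $\varepsilon/2$ fraction of the weight.

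Discard these indices and divide all points by $R\Lambda^j$. The gap now holds. Apply Step 4 with $k=n$, $P=[n]$, $c=0$ and $e=1$, and scale back. ∎

### C.2 Reduction to count paths

Assume (A), and let $\lambda=T^{1-\gamma}$. For a count path $N$ of length $\lambda$, define
$$\mathcal J(N)=\int_0^1\bigl\langle\dot N(\lambda s),\ell(-s^{-\gamma}A^\top N(\lambda s))\bigr\rangle\,d(s^\gamma)-f(-A^\top N(\lambda)).$$

**Lemma C.1.** $V_T/T^\gamma=\sup_N\mathcal J(N)+o(1)$.

*Proof.* Associate with $N$ the trajectory $x_t=T^\gamma[N((t+1)/T^\gamma)-N(t/T^\gamma)]$. Every deterministic trajectory arises in this way. Since $\ell$ is tame and $\partial_w[wf(S/w)]=g(S/w)$ is bounded,
$$T^\gamma\mathcal J(N)=\sum_{t<T}(w_{t+1}-w_t)\langle x_t,\ell(u_t)\rangle-w_Tf(u_T)+o(T^\gamma)\tag{13}$$
uniformly in $N$. If $\gamma>1/2$, then $\sum_tD_t=o(T^\gamma)$, and (1) finishes the proof.

Let $\gamma=1/2$. Convexity gives $H[v_t,v_t]\le\sum_ix_{t,i}H[a_i,a_i]$, with equality for pure play. By Theorem 3.3, the surplus is therefore at most $T^\gamma(\mathcal J(N)+o(1))$.

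For the reverse inequality we round to pure play, as in [SV26c]. At each round, add $x_t$ to a vector of deficits, play a row $i_t$ of largest deficit, and subtract $e_{i_t}$. The deficits stay above $-1$ and sum to zero, so they stay bounded. The scores therefore change by $O(1)$.

By Theorem 3.3, the surplus of the pure trajectory is the right side of (13) with $e_{i_t}$ in place of $x_t$. The increments $w_{t+1}-w_t$ decrease, and $\ell(u_{t+1})-\ell(u_t)\to0$ uniformly by tameness. Summation by parts shows that this replacement changes the sum by $o(T^\gamma)$. ∎

### C.3 Proof of Theorem 4.4

The supremum $\mathsf V$ is finite because $\ell$ is bounded and $-f(-A^\top\xi)\le\mathsf m$.

**Lower bound: implementing a plan.** Fix a plan, and put $\xi_0=0$ and $\lambda'=\lambda-\|\xi_{k+1}\|_1$. For $r=1,\dots,k$ in turn:

1. Move straight by $\xi_r-\xi_{r-1}$.
2. Repeat $\Gamma_r$ as often as fits in length $\lambda'(s_r-s_{r-1})$.
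3. Fill the rest of that length with velocity $p_r$.

Finish by moving straight by $\xi_{k+1}-\xi_k$. This gives a count path $N$ of length $\lambda$, of which all but $O(1)$ is spent in cycles.

During a cycle near time $\lambda s$, the position is $\lambda'X(s')+\xi_r+\Gamma_r(\tau)$ with $s'=s+O(1/\lambda)$. Outside finitely many values of $s$, the set $\operatorname{br}(X(s))$ is locally constant. The term $\lambda'X(s')$ ties its members exactly and puts all other actions behind by order $\lambda$. The argument of $\ell$ thus converges in $\mathcal U$, after a common shift, to $U_r(s,\tau)$. Bounded convergence shows that the integral in $\mathcal J(N)$ tends to the integral term in $\operatorname{val}(\mathcal P)$.

Since $A^\top X(1)\ge0$, we also have $f(-A^\top N(\lambda))\le f(-A^\top\xi_{k+1})$. Hence $\liminf V_T/T^\gamma\ge\operatorname{val}(\mathcal P)$.

**Upper bound: extracting a plan.** Choose horizons $T\to\infty$ and count paths $N=N^T$ with
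$$\mathcal J(N)\to\limsup V_T/T^\gamma\ge0.$$
Passing to a subsequence, $N(\lambda s)/\lambda$ converges uniformly to a continuous nondecreasing path $\widetilde X(s)$.

Let $\mathcal F$ consist of the orthant $\mathbb R^n_+$, the cone $\mathcal C=\{x\ge0:A^\top x\ge0\}$, and the cones
$$W_j=\{x\in\mathbb R^n:(A^\top x)_j=\min_l(A^\top x)_l\},\qquad j\in[m].$$
As $\ell$ is bounded, $f(-A^\top N(\lambda))$ is bounded above. So is every coordinate of $-A^\top N(\lambda)$. Hoffman's bound gives $\operatorname{dist}(N(\lambda),\mathcal C)\le R_0$ for a constant $R_0$.

Fix $\varepsilon\in(0,1/4)$, and take $C_\star$ from Lemma 4.5. Let $\sigma_i=\max\{s:\widetilde X_i(s)=0\}$. Choose $\delta\in(0,1)$ such that $\widetilde X_i(\sigma_i+\varepsilon)\ge2\delta$ whenever $\sigma_i+\varepsilon\le1$. Put $\kappa=4C_\star/(\varepsilon\delta)$.

Below, $T$ is large in terms of $\varepsilon$, and $o_\varepsilon(1)$ denotes a bound that tends to zero with $\varepsilon$.

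*Step 1: choosing a scale.* Given $R$, set $L=\kappa R$. Call $\tau\in[0,\lambda]$ *clean* if no distance $\operatorname{dist}(N(\tau),W_j)$ lies in $(R,3L]$.

Consider the scales $R=\max\{R_0,1/\varepsilon\}(3\kappa)^l$ for $0\le l<\lceil m/\varepsilon\rceil$. Each $\tau$ is unclean at no more than $m$ of them. At one of these scales the unclean times therefore have measure at most $\varepsilon\lambda$. Pass to a subsequence on which this scale is fixed. By averaging over shifts, choose a grid $\tau_b=\tau_0+bL$ in $[0,\lambda]$ with at most $\varepsilon\lambda/L$ unclean points.

*Step 2: making ties exact.* Apply Lemma 4.5 to the points $N(\tau_b)$ at clean grid times, with weight $1$ each, and to the endpoint $N(\lambda)$, with weight $\lambda/L$. The endpoint is too heavy to be discarded. All but an $O(\varepsilon)$ fraction of the grid is retained.

For each retained point, including the endpoint, put
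$$Y_b=(1+\varepsilon\tau_b/\lambda)\,\bar N_b.$$
These points form a chain in $\mathbb R^n_+$. Each $Y_b$ belongs to the same cones as $\bar N_b$, and the last point $Y_{\rm end}$ lies in $\mathcal C$.

*Step 3: good blocks.* Call row $i$ *established* at $b$ if $N_i(\tau_b)\ge\delta\lambda$. Call the block $[\tau_b,\tau_{b+1}]$ *good* if both ends are retained, $\tau_b\ge\varepsilon\lambda$, and every unestablished coordinate increases by at most $\varepsilon^2$ on it.

Row $i$ is established after time $\lambda(\sigma_i+\varepsilon)$. Its total increase before time $\lambda\sigma_i$ is $o(\lambda)$, while $L$ is fixed. Hence all but an $O(\varepsilon)$ fraction of the blocks are good.

On a good block, every established row satisfies
$$Y_{b+1,i}-Y_{b,i}\ge(\bar N_{b+1,i}-\bar N_{b,i})+\frac{\varepsilon L}{\lambda}\bar N_{b,i}\ge N_i(\tau_{b+1})-N_i(\tau_b).\tag{14}$$
The last inequality holds because snapping costs at most $2C_\star R$, while the dilation adds at least $\varepsilon L\delta/2=2C_\star R$.

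*Step 4: the plan.* Take the polygon through $0$ and the points $Y_b$, omitting repetitions. Divide it by $\|Y_{\rm end}\|_1$ and parametrize it by $\ell_1$ length. This is a route, because $Y_{\rm end}\in\mathcal C$.

Give the leg starting at $Y_b$ the offset $N(\tau_b)$, give the initial leg the offset $0$, and take $N(\lambda)$ as the final offset. The offsets are nondecreasing.

For a good block, the cycle first copies the increments of $N$ on that block in the established coordinates. It then moves straight to $Y_{b+1}-Y_b$. By (14), this is a count path once parametrized by $\ell_1$ length. All other legs get straight cycles. Call the resulting plan $\mathcal P$.

*Step 5: comparing values.* The terminal terms of $\operatorname{val}(\mathcal P)$ and $\mathcal J(N)$ are equal. Fix a good block, and let
$$J=\{j:\operatorname{dist}(N(\tau_b),W_j)\le R\}.$$

For $j\in J$, the distance at $\tau_{b+1}$ is at most $R+L\le3L$. That time is clean, so the distance is at most $R$. Both $Y_b$ and $Y_{b+1}$ therefore lie in $W_j$. Thus $J\subseteq\operatorname{br}(X(s))$ along the whole leg.

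For $j\notin J$, the distance exceeds $2L\ge1/\varepsilon$ throughout the block. By Hoffman's bound, action $j$ trails the leader by at least $c/\varepsilon$ in the score $-A^\top N(\tau)$.

Since $\|\bar N_b\|_1=\tau_b+O(1)$, the route time on this leg is $s=(1+O(\varepsilon))\tau_b/\lambda$. On the copied part of the cycle, the argument of $\ell$ therefore differs from its argument in $\mathcal J(N)$ in only three ways:

- a translation of size $O(\varepsilon^{2-\gamma})$, from the omitted coordinates;
- a dilation by a factor $1+O(\varepsilon)$;
- the removal of actions that trail by order at least $1/\varepsilon$.

By tameness, $\ell$ changes by $o_\varepsilon(1)$.

Each unit of cycle length has weight $\gamma s^{\gamma-1}/\|Y_{\rm end}\|_1$ in the plan, averaged over the leg. This is $1+O(\varepsilon)$ times its weight in $\mathcal J(N)$. Both integrals have total weight $1$, and the matched parts carry weight $1-o_\varepsilon(1)$ in each. As $\ell$ is bounded,
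$$\mathsf V\ge\operatorname{val}(\mathcal P)\ge\mathcal J(N)-o_\varepsilon(1).$$
Letting $T\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

## D Proofs for the Exact Rates

### D.1 Proof of Corollary 5.1

Here $\ell_i=g$. By Proposition 3.2, a plan with route $X$ has value at most
$$\mathsf m+\int_0^1\phi_{\operatorname{br}(X(s))}\,d(s^\rho).$$
For the converse, take straight cycles and $\xi_1=\dots=\xi_k=0$. For all but finitely many $s$, the vector $A^\top\dot X(s)$ is constant on $\operatorname{br}(X(s))$, so the running reward equals $\phi_{\operatorname{br}(X(s))}$. Optimizing $\xi_{k+1}$ brings the terminal term arbitrarily close to $\mathsf m$. Finally, substitute $f^*=h/\eta_0$. ∎

### D.2 Proof of Corollary 5.2

There is no pure saddle point, so $d_1d_2<0$ and the max–min strategy satisfies $\sum_ix_i^\star d_i=0$. For both rows,
$$d_i^2=|d_1d_2|+(d_1+d_2)d_i.\tag{15}$$
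Write $f(u)=u_2+\varphi(u_1-u_2)$. When $\gamma=1/2$, we have $H[a_i,a_i]=d_i^2\varphi''$.

Take the route $X(s)=sx^\star$, a straight cycle and $\xi_1=0$. By (15), optimizing the final offset approaches the claimed value.

For the upper bound, the terminal term is at most $\mathsf m=f^*(y^\star)$, and $g\le f(0)$. This settles $\gamma>1/2$, so let $\gamma=1/2$.

The Hessian vanishes when $\operatorname{br}(X(s))$ is a singleton. On an interval where both columns are tied, each cycle returns $u_1-u_2$ to its starting value. The term linear in $d_i$ in (15) then integrates to a multiple of the net change in $\varphi'$, which is zero. The mean Hessian reward is therefore at most $|d_1d_2|\sup\varphi''$.

Wherever both response coordinates are positive, (3) gives $M_{11}=1/(\theta''(y_1)+\theta''(y_2))$, and elsewhere $M_{11}=0$. Since $\theta''$ is convex, $M_{11}$ is a nonincreasing function of $|u_1-u_2|$. Such a function has its maximum at $0$, and so does its convolution with a centered Gaussian. In Regime III, $\varphi''$ is itself a centered Gaussian density. Hence $\sup\varphi''=H_{11}(0)$ in all cases.

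In Regime III, $\varphi(r)=\mathbb E(r+G_1-G_2)_+$. This gives
$$f(0)=\frac{\sigma}{\sqrt{2\pi}},\qquad H_{11}(0)=\frac1{\sigma\sqrt{2\pi}},\qquad f^*(y^\star)=\sup_r\{ry_1^\star-\varphi(r)\}=-\frac{\sigma e^{-z_\star^2/2}}{\sqrt{2\pi}}.$$
Substituting these values proves the last formula. ∎
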